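# Estimation Without Choosing a Misspecification Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher who doubts a likelihood but trusts some moment conditions can choose among many robust criteria, each with its own optimal estimator. We determine the cost of not choosing, in the limit experiment of Andrews, Li and Shang (2026). For a scalar target, and any number of parameters and moment conditions, two numbers determine this cost up to absolute constants: the ratio $\rho$ of the GMM variance to the maximum likelihood variance, and the order $M$ up to which the moments of the averaged moment conditions are trusted. The cost is of order $\rho^{1/\lfloor M/2\rfloor}$ for fixed $M$, and is asymptotic to $2\log\rho$ for $M=\infty$. One explicit estimator attains these bounds simultaneously for all divergence-based penalties and constraints. When only means and variances are trusted, discarding the likelihood minimizes the cost to first order.

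## 1 Introduction

Concern about misspecification can be expressed through contamination neighborhoods (Huber, 1964), entropy penalties (Hansen and Sargent, 2001), or local neighborhoods of a model (Armstrong and Kolesár, 2021; Bonhomme and Weidner, 2022). Each approach asks for a measure of discrepancy and a degree of concern. A researcher may be unable to supply either, and the readers of a study need not agree on them. We ask how well a single estimator can serve all of these criteria.

Our starting point is Andrews, Li and Shang (2026), henceforth ALS. Their constrained multiplier criterion charges $\lambda$ times the Kullback–Leibler divergence for departures from the model, and requires departures to preserve the first $M$ moments of a vector of averaged moment conditions. For squared error and known $\lambda$, they show that the optimal rule combines the likelihood and the moment conditions linearly, and that its risk is the same for all $M\ge2$. They conclude that purely moment-based estimation is suboptimal unless concern is extreme. They study unknown $\lambda$ numerically, with one parameter, one moment condition and $M=\infty$.

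Our first contribution is to determine the smallest attainable adaptive regret, meaning the worst ratio, over $\lambda$, of a rule's risk to the optimal risk. Let $\rho$ be the variance of efficient GMM divided by that of the maximum likelihood estimator (MLE). In every model with a scalar target identified by the moment conditions, the regret is within absolute constant factors of
$$\Lambda_M(\rho)=\min_{l\in\mathbb N,\ 1\le l\le M/2} l\,\rho^{1/l}.\tag{1}$$
We also obtain leading constants as $\rho\to\infty$:

| Trusted moments | Smallest regret | Attained by |
|---|---|---|
| $M=2,3$ | $\sim\rho$ | GMM, in every model |
| $M=2m,\,2m+1$, with $m\ge2$ | $\sim\gamma_m\rho^{1/m}$, with $\gamma_m$ explicit | soft thresholding, in proportional models (Section 4.2) |
| $M=\infty$ | $\sim2\log\rho$ | nested clipping, in every model |

Both lessons of ALS therefore change when $\lambda$ is unknown. Moments beyond the second do not affect the optimal risk at any $\lambda$, yet they govern the cost of adaptation. Without them, purely moment-based estimation has the smallest regret to first order.

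Our second contribution is to show that the researcher can also decline to choose the measure of discrepancy, at no further cost in order. With a sample larger by a factor of order $\Lambda_M(\rho)$, one estimator is at least as good as the optimal rule for *every* criterion built from a divergence that obeys the data processing inequality. This holds although the optimal rules for most such criteria are unknown. For $M=\infty$ even the leading constant is unchanged. The guarantee of order $\Lambda_M(\rho)$ extends to targets of any dimension.

The closest work other than ALS is Armstrong, Kline and Sun (2025). Building on Hodges and Lehmann (1952) and Bickel (1984), they compute rules that adapt to a bound on a deterministic bias in low dimensions. The rate $2\log\rho$ already arises in their scalar problem. Lin, Bickel and Ding (2026) study sensitivity analysis in a related setting. Logarithmic costs of adaptation over nested sets of Gaussian means go back to Lepski (1990), Brown and Low (1996), Tsybakov (1998) and Cai and Low (2005). In those problems the noise distribution is fixed. Here misspecification may reshape the noise and make it depend on the trusted data. This produces the polynomial rates, and it calls for a lower bound on optimal risk that holds for an arbitrary divergence. Like the adaptation analysis of ALS, our results concern the limit experiment. We do not establish convergence of finite-sample risks.

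Section 2 defines the criteria and two measures of regret. Section 3 gives the lower bounds, and Section 4 constructs rules that attain them. Proofs are in Appendix A.

## 2 Criteria and Regret

### 2.1 The Limit Experiment

In the limit experiment of ALS the researcher observes
$$\begin{pmatrix}X\\Y\end{pmatrix}\sim N\left(\begin{pmatrix}h\\-\Psi h\end{pmatrix},\begin{pmatrix}I_0^{-1}&-I_0^{-1}\Psi'\\-\Psi I_0^{-1}&\Omega\end{pmatrix}\right),\qquad h\in\mathbb R^p,$$
with $I_0$ and $\Omega$ nonsingular. Here $X$ represents the MLE and $Y$ the scaled average of the moment conditions. The target is $Kh$, which is scalar until Section 4.3.

It is convenient to standardize. Let $G_1=-\Omega^{-1/2}\Psi$, and choose $G_2$ of full row rank with $G_2'G_2=I_0-G_1'G_1$. Put $S_1=\Omega^{-1/2}Y$, and define $S_2$ by $I_0X=G_1'S_1+G_2'S_2$. Stacking the two blocks gives
$$S=Gh+\varepsilon,\qquad \varepsilon=(\varepsilon_1,\varepsilon_2)\sim Q=Q_1\otimes Q_2=N(0,I).$$
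The block $S_1$ carries the moment conditions, and $S_2$ carries the remaining information in the likelihood.

A linear rule $a'S_1+b'S_2$ is *unbiased* if $G_1'a+G_2'b=K'$. The MLE is the unbiased pair of smallest norm, $(a_L,b_L)=GI_0^{-1}K'$. Efficient GMM, denoted $\delta_G$, is the unbiased pair $(a_G,0)$ of smallest norm.

**Assumption 1.** *$K$ is nonzero and lies in the row space of $\Psi$, the variance ratio $\rho=\|a_G\|^2/(KI_0^{-1}K')$ exceeds one, and $M\in\{2,3,\dots,\infty\}$.*

We scale $K$ so that $\|a_G\|=1$. The MLE then has variance $\sigma^2=1/\rho$. Since $a_L'a_G=\sigma^2$, we have $\sigma^2\le\|a_L\|\le\sigma$.

**Example: A Trusted Subsample.** ALS consider an experiment run by two teams, where only the first team's share $\pi_1$ of the observations is trusted. There $G_1'G_1=\pi_1I_0$. GMM uses the trusted observations, the MLE pools all observations, and $\rho=1/\pi_1$. △

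### 2.2 Distance-Based Criteria

Under misspecification $\varepsilon$ has a distribution $P$, with marginals $P_1$ and $P_2$. Let $\mathcal P^M$ contain all $P$ for which $P_1$ and $Q_1$ have the same moments up to order $M$. For $M=\infty$ this means $P_1=Q_1$. The dependence between the blocks is unrestricted.

A rule $\delta$ has loss $L_\delta(h,\varepsilon)=\|\delta(Gh+\varepsilon)-Kh\|^2$. Randomization does not help, by Jensen's inequality. A *penalty* is a function $c:\mathcal P^M\to[0,\infty]$ with $c(Q)=0$. It defines a criterion of the variational form studied by Maccheroni, Marinacci and Rustichini (2006),
$$V_c(L)=\sup_{h}\ \sup_{P\in\mathcal P^M:\,c(P)<\infty}\{E_PL(h,\varepsilon)-c(P)\},\qquad V_c^*=\inf_\delta V_c(L_\delta).$$
Taking $P=Q$ gives $V_c^*\ge\sigma^2$, and using GMM gives $V_c^*\le1$.

**Definition 1.** A penalty is *distance-based* if it satisfies at least one of the following conditions.

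- **(D)** For every $P$, we have $c(Q_1\otimes P_2\mathcal T)\le c(P)$ for every Markov kernel $\mathcal T$ with $Q_2\mathcal T=Q_2$.
- **(W)** For every $P$, we have $c(Q_1\otimes N(\mu,I))\le c(P)$ whenever $\|\mu\|$ is at most the quadratic Wasserstein distance between $P_2$ and $Q_2$.

Condition (D) is a weak form of the data processing inequality. It covers all $f$-divergences, Rényi divergences, contamination neighborhoods and likelihood ratio bounds. Condition (W) covers Wasserstein penalties on $\varepsilon$ and Euclidean bounds on a deterministic bias in $S_2$. Each condition is preserved by nondecreasing transformations, so penalties of any strength and constraints of any radius are included.

The constrained multiplier criterion takes $c=\lambda\operatorname{KL}(\cdot\|Q)$, and we write $V_\lambda$ and $V_\lambda^*$ in this case. Define
$$r_\lambda(s,\beta)=\frac{s^2}{1-2\beta^2/\lambda}-\frac\lambda2\log\left(1-\frac{2\beta^2}{\lambda}\right)$$
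for $2\beta^2<\lambda$, and $r_\lambda=\infty$ otherwise.

**Proposition 1** (ALS, Theorem 3 and Proposition 9(b)). *For $M\ge2$, an unbiased linear rule attains $V_\lambda^*$. The rule $(a,b)$ has risk $r_\lambda(\|a\|,\|b\|)$.*

Applying this formula to the MLE gives
$$V_\lambda^*\le\frac{\sigma^2}{1-2\sigma^2/\lambda}\qquad\text{for }\lambda>2\sigma^2.\tag{2}$$

### 2.3 Two Measures of Regret

The first measure is the adaptive regret used by ALS, here taken over all $\lambda>0$:
$$A_M(\delta)=\sup_{\lambda>0}\frac{V_\lambda(L_\delta)}{V_\lambda^*}.$$
The second ranges over all distance-based criteria:
$$B_M(\delta)=\inf\{B>0:\ V_c(L_\delta/B)\le V_c^*\text{ for every distance-based }c\}.$$
Multiplying the sample size by $B$ divides squared error by $B$ and leaves the standardized noise unchanged. Thus $B_M(\delta)$ is the factor by which the sample must grow before every such researcher weakly prefers $\delta$ to their own optimal rule at the original sample size.

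Write $A_M^*$ and $B_M^*$ for the infima over all rules. GMM has $A_M(\delta_G)\le\rho$ and $B_M(\delta_G)\le\rho$. Every unbiased linear rule with $b\ne0$ has infinite regret, so improving on GMM requires a nonlinear rule. It also requires some restriction on the penalties, such as Definition 1.

**Proposition 2.** *Under Assumption 1, if the definition of $B_M$ ranged over all convex penalties, its infimum would equal $\rho$ for every $M$.*

Below, $C$ denotes an absolute constant whose value may change, and $m=\lfloor M/2\rfloor$. Terms $o(1)$ refer to $\rho\to\infty$ with $M$ fixed. They are uniform over models, including their dimensions.

## 3 Regret Bounds

All our lower bounds follow from one scalar inequality. Let $\Phi=N(0,1)$, and let $\mathcal F_M$ be the set of symmetric distributions $F\ll\Phi$ whose moments up to order $M$ equal those of $\Phi$.

**Proposition 3.** *Under Assumption 1, let $T$ be $A_M^*$ or $B_M^*$. Then $T\ge1$, and for every $F\in\mathcal F_M$,*
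$$\rho\,E_F\big(|y|-\sqrt T\big)_+^2\le\Big(\sqrt T+\sqrt{2\operatorname{KL}(F\|\Phi)}\Big)^2.\tag{3}$$
*For $T=B_M^*$ the inequality holds without the KL term.*

To satisfy a researcher with small $\lambda$, a rule must stay within about $\sqrt T$ of GMM whatever the likelihood says. It then inherits every GMM error larger than $\sqrt T$. A researcher with large $\lambda$ compares those errors with the much smaller risk of the MLE. The number of trusted moments determines how often they can occur.

**Theorem 1.** *Under Assumption 1, let $T$ be $A_M^*$ or $B_M^*$.*

*(a) For every $M$ and $\rho$, $\ T\ge\Lambda_M(\rho)/C$.*

*(b) If $M\in\{2,3\}$, then $B_M^*=\rho$ and $\big(\sqrt{\rho-1}-\sqrt{\log\rho}\big)^2\le A_M^*\le\rho$.*

*(c) If $4\le M<\infty$, then $T\ge(1-o(1))\gamma_m\rho^{1/m}$, where*
$$\gamma_m=\left(\frac{m!\,(m-1)^{2m-2}}{m^{2m}}\right)^{1/m}.$$

*(d) If $M=\infty$, then $T\ge(2-o(1))\log\rho$.*

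Part (b) gives a rationale for specifying a full model but estimating it from selected moments. A researcher who trusts only the mean and variance of those moments cannot improve on GMM under $B_M$, and can improve only by a lower-order term under $A_M$.

## 4 Adaptive Decision Rules

### 4.1 Nested Clipping

In a general model, some of the likelihood's information is more sensitive to misspecification than the rest. We therefore use a sequence of estimators between the MLE and GMM. For $s\in[\|a_L\|,1]$ let
$$\beta(s)=\min\{\|b\|:\ (a,b)\text{ unbiased},\ \|a\|\le s\}.$$
This is a bias–variance frontier of the kind used by Donoho (1994) and Armstrong and Kolesár (2021). It is convex, nonincreasing, at most $\sigma$, and zero only at $s=1$.

Fix $\tau>0$ and $\eta\in(0,1/2]$, and put $q=1-\eta$. Let $J$ be the largest integer with $q^J\ge\|a_L\|$, so that $J\le\eta^{-1}\log\rho$. For $j=0,\dots,J$ let $s_j=q^{J-j}$ and $\beta_j=\beta(s_j)$. Let $\delta_j$ be a linear rule attaining $\beta_j$, with coefficients $(a_j,b_j)$. In particular, $\delta_J=\delta_G$.

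**Definition 2.** The *nested clipping rule* $\hat\delta$ starts from the MLE and, for $j=0,1,\dots,J$ in turn, replaces the current estimate by the nearest point of $[\delta_j-\tau s_j,\ \delta_j+\tau s_j]$.

Each step is a limited translation rule (Efron and Morris, 1971), and the sequence is a projection version of Lepski's (1990) method. Computing the rule requires $J+1$ convex programs.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) With $\eta=1/2$ and $\tau^2=\Lambda_M(\rho)$,*
$$A_M(\hat\delta)\le48\Lambda_M(\rho),\qquad B_M(\hat\delta)\le C\Lambda_M(\rho).$$

*(b) With $M=\infty$, $\eta=\min\{1/2,(\log\rho)^{-1/3}\}$ and $\tau^2=2\log\rho$, both $A_\infty(\hat\delta)$ and $B_\infty(\hat\delta)$ are at most $(2+o(1))\log\rho$.*

The main step in bounding $B_M$ is to control the optimal risk without knowing the penalty. The rule $\hat\delta$ is harmed when $P$ puts mass where $\varepsilon_2$ is large. Such regions have very small probability under $Q$. A kernel that preserves $Q_2$ can therefore move this mass to places where it imitates a change in $h$. By (D) the resulting distribution costs no more than $P$, and it harms every estimator.

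Theorems 1 and 2 together give our main result.

**Corollary 1.** *Under Assumption 1, $A_M^*$ and $B_M^*$ lie between $\Lambda_M(\rho)/C$ and $C\Lambda_M(\rho)$. Both $A_\infty^*$ and $B_\infty^*$ equal $(2+o(1))\log\rho$.*

Since $l\rho^{1/l}\ge l+\log\rho$, we always have $\Lambda_M(\rho)\ge1+\log\rho$. If $m\ge\log\rho$, taking $l=\lceil\log\rho\rceil$ in (1) gives $\Lambda_M(\rho)\le3(1+\log\rho)$. Trusting about $2\log\rho$ moments is thus as good, up to a constant, as trusting all of them.

### 4.2 Soft Thresholding

Call the model *proportional* if $a_L=\sigma^2a_G$. This holds when $p=1$, with any number of moment conditions, and whenever $G_1'G_1$ is a multiple of $I_0$. Let $\delta_t^{ST}$ clip the MLE to $[\delta_G-t,\delta_G+t]$. This is the soft-thresholding rule examined numerically by ALS. Define
$$\Delta_M(t)=\sup E(|y|-t)_+^2,$$
where the supremum is over distributions whose first $M$ moments are standard normal.

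**Proposition 4.** *In a proportional model satisfying Assumption 1,*
$$A_M(\delta_t^{ST})\le\max\{(1+t)^2,\ 1+\log\rho+\rho\Delta_M(t)\}.$$
*For $4\le M<\infty$, the choice $t^2=\gamma_m\rho^{1/m}$ attains the bound in Theorem 1(c). Hence $A_M^*=(1+o(1))\gamma_m\rho^{1/m}$ in these models.*

**Example: A Trusted Subsample, Continued.** Suppose one percent of the observations are trusted, so $\rho=100$. If $M=2$, Theorem 1(b) shows that every rule has adaptive regret above 60. If $M=4$, then $E(y^2-1)^2=2$ gives $\Delta_4(t)\le\frac12(t+\sqrt{t^2-1})^{-2}$ for $t\ge1$, and soft thresholding with $t=2.1$ has regret below 10. If $M=\infty$, the choice $t=1.8$ has regret below 8. The optimal risk at each fixed $\lambda$ is the same in all three cases. △

We do not determine the leading constant for $4\le M<\infty$ outside proportional models.

### 4.3 Vector Targets

Now let $K$ be a $d\times p$ matrix whose rows lie in the row space of $\Psi$. Let $\rho>1$ be the ratio of the traces of the GMM and MLE covariance matrices.

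**Theorem 3.** *For every $d$ and $M\ge2$, a rule obtained by successive projections onto balls satisfies $B_M(\hat\delta)\le C\Lambda_M(\rho)$.*

The constant does not depend on $d$. By Theorem 1 the order cannot be improved as a function of $\rho$ and $M$, although particular vector problems may permit smaller regret.

## References

Andrews, I., R. Li, and Y. Shang (2026): "Misspecification-Averse Estimation," arXiv:2604.23176.

Armstrong, T. B., P. Kline, and L. Sun (2025): "Adapting to Misspecification," *Econometrica*, 93.

Armstrong, T. B., and M. Kolesár (2021): "Sensitivity Analysis Using Approximate Moment Condition Models," *Quantitative Economics*, 12.

Bickel, P. J. (1984): "Parametric Robustness: Small Biases Can Be Worthwhile," *Annals of Statistics*, 12.

Bonhomme, S., and M. Weidner (2022): "Minimizing Sensitivity to Model Misspecification," *Quantitative Economics*, 13.

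Brown, L. D., and M. G. Low (1996): "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation," *Annals of Statistics*, 24.

Cai, T. T., and M. G. Low (2005): "On Adaptive Estimation of Linear Functionals," *Annals of Statistics*, 33.

Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22.

Efron, B., and C. Morris (1971): "Limiting the Risk of Bayes and Empirical Bayes Estimators, Part I," *Journal of the American Statistical Association*, 66.

Gill, R. D., and B. Y. Levit (1995): "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1.

Hansen, L. P., and T. J. Sargent (2001): "Robust Control and Model Uncertainty," *American Economic Review*, 91.

Hodges, J. L., and E. L. Lehmann (1952): "The Use of Previous Experience in Reaching Statistical Decisions," *Annals of Mathematical Statistics*, 23.

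Huber, P. J. (1964): "Robust Estimation of a Location Parameter," *Annals of Mathematical Statistics*, 35.

Janson, S. (1997): *Gaussian Hilbert Spaces*, Cambridge University Press.

Lepski, O. V. (1990): "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35.

Lin, Z., P. J. Bickel, and P. Ding (2026): "Introducing the b-value: Combining Unbiased and Biased Estimators from a Sensitivity Analysis Perspective," arXiv:2602.16310.

Maccheroni, F., M. Marinacci, and A. Rustichini (2006): "Ambiguity Aversion, Robustness, and the Variational Representation of Preferences," *Econometrica*, 74.

Tsybakov, A. B. (1998): "Pointwise and Sup-Norm Sharp Adaptive Estimation of Functions on the Sobolev Classes," *Annals of Statistics*, 26.

## Appendix A: Proofs

### A.1 Proofs for Results in Section 2

Call a measurable function $e$ an *equivariant error* if $e(\varepsilon+Gg)=e(\varepsilon)+Kg$ for all $\varepsilon$ and $g$. Let $\underline R(P)$ be the infimum of $E_P\|e\|^2$ over such functions. Under $Q$, an equivariant error is the MLE error plus an independent term, so $\underline R(Q)=\sigma^2$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm.

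We begin with a form of the Hunt–Stein theorem that treats all criteria at once. It applies to scalar and vector targets.

**Lemma 1.** *If $\sup_hE_QL_\delta(h,\varepsilon)<\infty$, there is an equivariant error $e$ with $E_P\|e\|^2\le\sup_hE_PL_\delta(h,\varepsilon)$ for every $P\ll Q$. Consequently, $V_c^*\ge\underline R(P)-c(P)$ for every $P\ll Q$ in $\mathcal P^M$ with $c(P)<\infty$.*

**Proof of Lemma 1.** Let $e_n$ be the average of $\delta(Gh+\cdot)-Kh$ over $h\in[-n,n]^p$. These functions are bounded in $L^2(Q)$. By weak compactness and Mazur's lemma, some convex combinations of $\{e_l:l\ge n\}$ converge almost everywhere to a function $e$ as $n\to\infty$. Jensen's inequality and Fatou's lemma give the risk bound.

For fixed $g$, the function $e_n(\cdot+Gg)-Kg$ is the average over a translated cube. It therefore differs from $e_n$ by $O(1/n)$ in $L^2(Q)$. Hence the equivariance identity holds almost everywhere for each $g$. By Fubini's theorem, $e$ minus the MLE error agrees almost everywhere with a function of the component of $\varepsilon$ orthogonal to the columns of $G$. This gives an exactly equivariant version.

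The last claim follows because rules that violate the hypothesis have $V_c(L_\delta)=\infty$. ∎

**Lemma 2.** *Let $e$ be a scalar equivariant error, and let $h$ satisfy $\|G_1h\|\le1$ and $Kh\neq0$. Let $Z$ be independent of $\varepsilon_1\sim Q_1$. Then*
$$\vartheta\mapsto(Kh)^{-2}\,E\,e(\varepsilon_1,Z+\vartheta G_2h)^2$$
*is the mean squared error of a randomized estimator of $\vartheta$ based on one $N(\vartheta,1)$ observation.*

**Proof of Lemma 2.** Equivariance gives
$$e(\varepsilon_1,Z+\vartheta G_2h)=\vartheta Kh+e(\varepsilon_1-\vartheta G_1h,Z).$$
Given $x\sim N(\vartheta,1)$, we can simulate $\varepsilon_1-\vartheta G_1h$ by adding independent $N(0,I-G_1hh'G_1')$ noise to $-xG_1h$. The estimator is $-e(\varepsilon_1-\vartheta G_1h,Z)/Kh$. ∎

We will apply Lemma 2 with the following priors. For $\ell\ge6$, let $\Pi$ have density $\ell^{-1}\cos^2(\pi\vartheta/2\ell)$ on $[-\ell,\ell]$. Let $\mathcal B(x)$ be the smallest integrated risk in the $N(\vartheta,1)$ problem, where the integrating measure is $\Pi$ plus an atom of mass $x$ at zero. With $\phi$ the standard normal density,
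$$\mathcal B(x)=\int\vartheta^2d\Pi-\int\frac{\big(\int\vartheta\,\phi(y-\vartheta)\,d\Pi\big)^2}{\int\phi(y-\vartheta)\,d\Pi+x\phi(y)}\,dy.$$
This is nondecreasing in $x$. The van Trees inequality (Gill and Levit, 1995) and dominated convergence give
$$\mathcal B(0)\ge b_\ell:=\frac{\ell^2}{\ell^2+\pi^2},\qquad \lim_{x\to\infty}\mathcal B(x)=\ell^2\Big(\frac13-\frac2{\pi^2}\Big)>4.\tag{4}$$

**Proof of Proposition 1.** The first statement is the cited result of ALS. For the second, the chain rule for KL and the Donsker–Varadhan formula give, for any $L\ge0$,
$$E_PL-\lambda\operatorname{KL}(P\|Q)\le E_{P_1}\big[\lambda\log E_{Q_2}\exp(L/\lambda)\big].\tag{5}$$
Among distributions with $P_1=Q_1$, the right side is the supremum of the left. To see this, tilt the conditional distribution of $\varepsilon_2$ by $\exp((L\wedge n)/\lambda)$ and let $n\to\infty$. Finally, for $u\sim\Phi$,
$$\lambda\log E\exp\big((x+\beta u)^2/\lambda\big)=r_\lambda(x,\beta),\tag{6}$$
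and $E_P(a'\varepsilon_1)^2=\|a\|^2$ throughout $\mathcal P^M$. ∎

**Proof of Proposition 2.** GMM gives the upper bound. Since $a_G$ is a minimum norm solution, there is $h_G$ with $G_1h_G=a_G$, and then $Kh_G=1$. Let $P_\vartheta=Q_1\otimes N(\vartheta G_2h_G,I)$. Let $c_\vartheta$ be zero on mixtures of $Q$ and $P_\vartheta$, and infinite elsewhere.

Write $(0,G_2h_G)=Gg+v$ with $G'v=0$. Under $P_\vartheta$ the MLE has bias $\vartheta Kg$. If $v=0$, then $G_1g=0$, so this bias is zero. Otherwise $v'S$ distinguishes $Q$ from $P_\vartheta$, whatever $h$ is, with error probabilities exponentially small in $\vartheta^2$. It is also independent of the MLE under both distributions. Subtracting the bias when this test selects $P_\vartheta$ shows that $V^*_{c_\vartheta}\to\sigma^2$ as $\vartheta\to\infty$.

Suppose $V_c(L_\delta/B)\le V_c^*$ for all these penalties. Lemma 1 gives an equivariant error with $\limsup_{\vartheta\to\infty}E_{P_\vartheta}e^2\le B\sigma^2$. Lemma 2 and translates of $\Pi$ show that this limit superior is at least $b_\ell$ for every $\ell$. Hence $B\ge\rho$. ∎

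### A.2 Proofs for Results in Section 3

**Proof of Proposition 3.** By monotone convergence it suffices to treat any $T$ that exceeds $A_M(\delta)$, or $B_M(\delta)$, for some $\delta$. In either case $V_\lambda(L_\delta)\le T$ for all $\lambda$. In the second case this follows by taking $c\equiv0$.

Let $e$ be given by Lemma 1. Using the sharpness of (5) and letting $\lambda\downarrow0$, we obtain
$$E_{Q_1}\Big[\operatorname*{ess\,sup}_{\varepsilon_2}e(\varepsilon)^2\Big]\le T.\tag{7}$$
Write $\varepsilon_1=ya_G+\xi$ with $\xi\perp a_G$. With $h_G$ as in the preceding proof,
$$e(\varepsilon)=y+e(\xi,\varepsilon_2-yG_2h_G).$$
By (7), the essential range of $e(\xi,\cdot)$ is bounded for almost every $\xi$. Let $z(\xi)$ and $t(\xi)$ be the midpoint and half-length of its convex hull. The essential supremum in (7) equals $(|y+z(\xi)|+t(\xi))^2$. Hence $T\ge1$ and $Et(\xi)\le\sqrt T$. Moreover, $|e|\ge(|y+z(\xi)|-t(\xi))_+$ almost everywhere.

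Let $P_F$ draw $y$ from $F$, independently of $(\xi,\varepsilon_2)$, which keep their distribution under $Q$. Then $P_F\in\mathcal P^M$ and $\operatorname{KL}(P_F\|Q)=\operatorname{KL}(F\|\Phi)$. The function $(z,t)\mapsto E_F(|y+z|-t)_+^2$ is convex, even in $z$, and nonincreasing in $t$. Jensen's inequality therefore gives
$$E_{P_F}e^2\ge E_F\big(|y|-\sqrt T\big)_+^2.$$

Suppose $T>A_M(\delta)$. Take $\lambda=2\sigma^2/x$ with $x\in(0,1)$. By (2),
$$\rho E_{P_F}e^2\le\frac{T}{1-x}+\frac{2\operatorname{KL}(F\|\Phi)}x.$$
Taking the infimum over $x$ gives (3).

Suppose instead that $T>B_M(\delta)$. Let $c$ be zero on distributions of the form $P_1\otimes Q_2$ and infinite elsewhere. This penalty satisfies (D), and the MLE shows that $V_c^*=\sigma^2$. Since $c(P_F)=0$, we obtain $\rho E_{P_F}e^2\le T$. ∎

The next lemma supplies distributions with large tails and bounded divergence. For $x\ge2$, let $U_x$ be uniform on $\{x\le|y|\le x+1\}$. Direct calculation gives $\operatorname{KL}(U_x\|\Phi)\le2x^2$, and $\operatorname{KL}(U_x\|\Phi)/x^2\to1/2$ as $x\to\infty$. Let $H_j$ be the monic Hermite polynomials, so that $E_\Phi H_j^2=j!$.

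**Lemma 3.** *Let $m\ge1$ be finite.*

*(a) If $x\ge2\sqrt m$, some $F\in\mathcal F_{2m+1}$ has $\operatorname{KL}(F\|\Phi)\le2$ and $F(|y|\ge x)\ge\big(m/(125x^2)\big)^m$.*

*(b) Fix $\epsilon\in(0,1)$. For all large $x$, some $F_x\in\mathcal F_{2m+1}$ has $F_x(|y|\ge x)\ge(1-\epsilon)^{m+1}m!\,x^{-2m}$, with $\operatorname{KL}(F_x\|\Phi)$ bounded in $x$.*

**Proof of Lemma 3.** *Part (a).* Let $f$ be a polynomial of degree at most $2m$, and take norms under $\Phi$. Hypercontractivity gives $\|f\|_4\le3^m\|f\|_2$ (Janson, 1997, Chapter 5). Hölder's inequality gives $\|f\|_2^3\le\|f\|_1\|f\|_4^2$. Hence $\|f\|_2\le9^m\|f\|_1$.

For $y$ in the support of $U_x$ and $j\le2m$, the identity $H_j(y)=E(y+iZ)^j$, with $Z\sim\Phi$, gives $|H_j(y)|\le(|y|+\sqrt j)^j\le(3x)^j$. Also $\sum_{j\le n}z^j/j!\le(3z/n)^n$ for $z\ge n$. Expanding $f$ in Hermite polynomials and applying Cauchy–Schwarz, we find
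$$|f(y)|\le\Big(\frac{27x^2}{2m}\Big)^m\|f\|_2\le\frac{\|f\|_1}\alpha,\qquad \alpha=\Big(\frac m{125x^2}\Big)^m.$$
By the Hahn–Banach theorem there is a function $g$ with $|g|\le1$ and $\int fg\,d\Phi=\alpha\int f\,dU_x$ for all such $f$. After symmetrizing we may take $g$ even. Then $F=(1-g)\Phi+\alpha U_x$ belongs to $\mathcal F_{2m+1}$ and has the required tail.

This $F$ is a mixture of $U_x$, with weight $\alpha$, and a distribution whose density relative to $\Phi$ is at most $2/(1-\alpha)\le3$. Since $\alpha x^2\le(m/125)500^{1-m}\le1/125$, convexity gives $\operatorname{KL}(F\|\Phi)\le\log3+2\alpha x^2\le2$.

*Part (b).* Let $Z_m$ have the Gauss–Hermite quadrature distribution on the zeros of $H_m$. It is symmetric and has normal moments through order $2m-1$. Because $EH_m(Z_m)^2=0$, its moment of order $2m$ falls short of the normal one by $m!$.

Let $F_0$ mix the distribution of $\sqrt{1-\epsilon}\,Z_m+\sqrt\epsilon\,Z$, for independent $Z\sim\Phi$, with $\Phi$, using weights $1-\epsilon$ and $\epsilon$. Its moments through order $2m-1$ are normal, and its shortfall at order $2m$ is $\alpha_0=(1-\epsilon)^{m+1}m!$. Its density relative to $\Phi$ is bounded above and is at least $\epsilon$.

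The moments of orders $0,\dots,2m$ of the measure $F_0+\alpha_0x^{-2m}U_x$ converge to the normal moments as $x\to\infty$. We make them exact by adding $g_x\Phi$, where $g_x$ is an even polynomial of degree at most $2m$ restricted to $[-1,1]$. The coefficients of $g_x$ solve a linear system with a fixed nonsingular Gram matrix, so $\|g_x\|_\infty\to0$. For large $x$ the result is therefore a distribution in $\mathcal F_{2m+1}$. Its divergence is bounded by the convexity argument in part (a). ∎

**Proof of Theorem 1.** *Part (d).* Take $F=\Phi$ in (3) and use $E_\Phi(|y|-t)_+^2\ge2\phi(t+2)$. For every $M$ this gives
$$\log\rho\le\tfrac12(\sqrt T+2)^2+\log(2T).$$
Part (d) follows. Since $T\ge1$, we also have $T\ge(1+\log\rho)/C$.

*Part (a).* If $m\ge\log\rho$, then $\Lambda_M(\rho)\le3(1+\log\rho)$ and the last bound suffices. Otherwise apply Lemma 3(a) with $x=2\sqrt{T\vee m}$. Since $(x-\sqrt T)^2\ge T$, inequality (3) gives
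$$\rho\Big(\frac m{500(T\vee m)}\Big)^mT\le(\sqrt T+2)^2\le9T.$$
Hence $\Lambda_M(\rho)\le m\rho^{1/m}\le4500(T\vee m)$. The claim follows because $m<\log\rho\le CT$.

*Part (b).* GMM gives the upper bounds. For $v\in(0,1)$ let $F_x=(1-\alpha_x)N(0,v)+\alpha_xU_x$, with $\alpha_x$ chosen to make the variance one. Then $F_x\in\mathcal F_3$ and $\alpha_xx^2\to1-v$. By convexity,
$$\limsup_{x\to\infty}\,2\operatorname{KL}(F_x\|\Phi)\le(v-1-\log v)+(1-v)=\log(1/v).$$
Proposition 3 now gives $\rho(1-v)\le B_M^*$ and $\sqrt{\rho(1-v)}\le\sqrt{A_M^*}+\sqrt{\log(1/v)}$. Let $v\downarrow0$ in the first inequality and take $v=1/\rho$ in the second.

*Part (c).* By part (a), $T\to\infty$ with $\rho$. Apply Lemma 3(b) with $x=m\sqrt T/(m-1)$. Then $m!\,x^{-2m}(x-\sqrt T)^2=\gamma_m^mT^{1-m}$, so (3) gives
$$(1-\epsilon)^{m+1}\rho\,\gamma_m^mT^{1-m}\le(1+o(1))T.$$
Since $\epsilon$ is arbitrary, the claim follows. ∎

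### A.3 Proofs for Results in Section 4

The rule $\hat\delta$ is equivariant. Write $\hat e$ for its error, and define
$$y_j=\frac{a_j'\varepsilon_1}{\|a_j\|},\qquad u_j=\frac{b_j'\varepsilon_2}{\|b_j\|},\qquad n_j=s_j(|y_j|-\tau)_+,$$
with $0/0=0$. Abbreviate $\Delta=\Delta_M(\tau)$, so that $E_Pn_j^2\le s_j^2\Delta$ on $\mathcal P^M$.

**Lemma 4.** *For every $j$ and every $\varepsilon$,*
$$|\hat e|\le\max\Big\{s_j(\tau+|y_j|)+\beta_j|u_j|,\ \max_{i>j}\big(n_i+\beta_i|u_i|\big)\Big\}.$$

**Proof of Lemma 4.** The projection of $x$ onto $[z-t,z+t]$ has absolute value at most $|z|+t$, and also at most $\max\{|x|,|z|-t\}$. The error of $\delta_i$ is at most $s_i|y_i|+\beta_i|u_i|$ in absolute value. Apply the first bound at step $j$ and the second at each later step. ∎

**Proof of Theorem 2.** We first bound $\Delta$. For $1\le l\le m$ we have $(|y|-\tau)_+^2\le y^{2l}\tau^{2-2l}$ and $E_\Phi y^{2l}\le l^l$. Taking $l$ to attain (1) gives $\rho\Delta\le\tau^2$ under the tuning in (a). Under the tuning in (b),
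$$\Delta=2\int_0^\infty x^2\phi(x+\tau)\,dx\le\exp(-\tau^2/2),$$
so $\rho\Delta\le1$.

*Step 1: the bound on $A_M$.* Fix $\lambda$. Let $(a,b)$ be an optimal linear rule, and write $s=\|a\|$ and $\beta=\|b\|$. Then $s\le1$ and $2\beta^2<\lambda$. We may assume $s\ge\|a_L\|$. Indeed, $\partial r_\lambda/\partial(\beta^2)\ge\partial r_\lambda/\partial(s^2)>0$ and $s^2+\beta^2\ge\sigma^2$, so otherwise the MLE does at least as well.

Let $j$ be the first index with $s_j\ge s$. Then $s_j\le s/q$ and $\beta_j\le\beta$. For $i>j$, convexity of the frontier gives
$$\beta_i\le\beta_j\frac{1-s_i}{1-s_j}\le\beta_j(1-\eta s_i).$$
Hence $1-2\beta_i^2/\lambda\ge\eta s_i$.

Put $x_j=s_j(\tau+|y_j|)$ and $x_i=n_i$ for $i>j$. By Lemma 4,
$$\exp(\hat e^2/\lambda)\le\sum_{i\ge j}\sum_\pm\exp\big((x_i\pm\beta_iu_i)^2/\lambda\big).$$
Integrate over $\varepsilon_2$ using (6), and bound each term by the largest. This gives
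$$\lambda\log E_{Q_2}\exp(\hat e^2/\lambda)\le\lambda\log(2J+2)+r_\lambda(x_j,\beta)+\sum_{i>j}\frac{n_i^2}{\eta s_i}.$$
Now $E_Px_j^2\le s_j^2(\tau+1)^2$ and $\sum_is_i\le1/\eta$. By (5),
$$V_\lambda(L_{\hat\delta})\le\frac{(\tau+1)^2}{q^2}V_\lambda^*+\frac\Delta{\eta^2}+\lambda\log(2J+2).$$

Let $\lambda_0=2\sigma^2/\eta$. For $\lambda\le\lambda_0$, divide by $V_\lambda^*\ge\sigma^2$. For $\lambda>\lambda_0$, use $V_\lambda\le V_{\lambda_0}$ together with $V_{\lambda_0}^*\le\sigma^2/q\le V_\lambda^*/q$, which follows from (2). We obtain
$$A_M(\hat\delta)\le\frac1q\left[\frac{(\tau+1)^2}{q^2}+\frac{\rho\Delta}{\eta^2}+\frac2\eta\log(2J+2)\right].$$
In (a), $\tau\ge1$ and $\log(2J+2)\le\log(2+4\log\rho)\le1+\log\rho\le\tau^2$, so the bound is at most $48\tau^2$. In (b) it is $(2+o(1))\log\rho$.

To prove $B_M(\hat\delta)\le B$, it remains to show that
$$E_P\hat e^2\le B\,\big(V_c^*+c(P)\big)\tag{8}$$
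for every distance-based $c$ and every $P\in\mathcal P^M$ with $c(P)<\infty$.

*Step 2: least favorable directions.* Let $j_0$ be the first index with $s_j\ge\sigma$. Then $qs_{j_0}\le\sigma$. For $j>j_0$ put $w_j=s_{j-1}/\beta_{j-1}$, which lies in $[1,\infty)$. By norm duality,
$$\max\{Kh:\|G_1h\|\le1,\ \|G_2h\|\le w_j\}=\min\{\|a\|+w_j\|b\|:(a,b)\text{ unbiased}\}.$$
Every unbiased pair has $\|a\|>s_{j-1}$ or $\|b\|\ge\beta_{j-1}$. A maximizer $h_j$ therefore satisfies $Kh_j\ge s_{j-1}=qs_j$.

*Step 3: the risk of $\hat\delta$.* Fix $\ell\ge6$, and set
$$W=\max_j|u_j|,\qquad \bar n=\max_jn_j,\qquad D^2=(\ell+1)^2+2\log\big(3(J+1)^2/\eta\big).$$
For $j\ge j_0$, let $\mathcal E_j$ be the set of $\varepsilon_2$ for which $j$ is the first index, starting from $j_0$, with $\beta_jW\le Ds_j$. These sets form a partition because $\beta_J=0$. Write $\omega_j=P_2(\mathcal E_j)$ and $\bar s^2=\sum_{j\ge j_0}\omega_js_j^2$, so that $\bar s\ge\sigma$.

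On $\mathcal E_j$, Lemma 4 gives
$$|\hat e|\le s_j\big(\tau+D+\min\{|y_j|,\tau\}\big)+\bar n.\tag{9}$$
Since $E_P\bar n^2\le\Delta\sum_js_j^2\le\Delta/\eta$, it follows that
$$\|\hat e\|_P\le\big(2\tau+D+\sqrt{\rho\Delta/\eta}\big)\,\bar s.\tag{10}$$

*Step 4: the optimal risk under (D).* For $j>j_0$, let $v_j$ be a unit vector along $G_2h_j$, chosen arbitrarily if $G_2h_j=0$. Let $\zeta_j$ be $Q_2$ conditioned on $|v_j'\varepsilon_2|\le1$, so that $\zeta_j\le\frac32Q_2$. Let $\nu_j$ be the distribution of $Z+\vartheta G_2h_j$ for independent $Z\sim\zeta_j$ and $\vartheta\sim\Pi$.

Under $\nu_j$, the coordinate along $v_j$ is at most $(\ell+1)w_j$ in absolute value and has density at most $\frac32\phi(0)$. The remaining coordinates are independent standard normals. Also $\mathcal E_j\subseteq\{W>Dw_j\}$. Hence
$$\frac{d\nu_j}{dQ_2}\le\frac32\exp\Big(\frac{(\ell+1)^2w_j^2}2\Big),\qquad Q_2(\mathcal E_j)\le2(J+1)\exp\Big(-\frac{D^2w_j^2}2\Big).$$
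Because $w_j\ge1$, the choice of $D$ gives $\sum_{j>j_0}Q_2(\mathcal E_j)\nu_j\le\eta Q_2$. Thus
$$\nu_{j_0}=\frac{Q_2-\sum_{j>j_0}Q_2(\mathcal E_j)\nu_j}{Q_2(\mathcal E_{j_0})}$$
is a probability distribution, and $\nu_{j_0}\ge qQ_2$.

Define the kernel $\mathcal T(\varepsilon_2,\cdot)=\eta Q_2+q\nu_j$ for $\varepsilon_2\in\mathcal E_j$. By construction $Q_2\mathcal T=Q_2$. The distribution $P'=Q_1\otimes P_2\mathcal T$ lies in $\mathcal P^M$ and is absolutely continuous. Condition (D) and Lemma 1 give
$$V_c^*+c(P)\ge\underline R(P').$$

Put $\chi=\eta/(2J+2)$. As measures,
$$P_2\mathcal T\ge q^2\omega_{j_0}Q_2+q\sum_{j>j_0}(\omega_j\nu_j+\chi\zeta_j).$$
Apply $\underline R(Q)=\sigma^2$ to the first term and Lemma 2 to each of the others. Omitting terms with $\omega_j=0$, we get
$$\underline R(P')\ge q^4\Big[\omega_{j_0}s_{j_0}^2+\sum_{j>j_0}\omega_js_j^2\,\mathcal B(\chi/\omega_j)\Big]\ge q^4b_\ell\,\bar s^2.\tag{11}$$
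Under the tuning in (a), take $\ell=6$. Then $D\le C\tau$, so (10) and (11) give (8) with $B=C\tau^2$.

*Step 5: the leading constant under (D).* Use the tuning in (b) and keep $\ell$ fixed. All remainders in this step are uniform in $P$. We have $q\to1$, $D=o(\tau)$ and $\|\bar n\|_P=o(\tau\sigma)$.

By (4), choose $x_0>0$ with $\mathcal B(x_0)\ge4$. Call $j$ *rare* if $\omega_j\le\chi/x_0$. If $j$ is not rare, Jensen's inequality and $E_P\exp(y_j^2/4)\le\sqrt2$ give
$$E_P[y_j^2\mid\mathcal E_j]\le4\log(\sqrt2/\omega_j)=O(\log\log\rho)=o(\tau^2).$$
Now integrate the square of the first term in (9) over $\mathcal E_j$. There are three cases.

- If $j$ is not rare, the integral is at most $(1+o(1))\tau^2\omega_js_j^2$.
- If $j>j_0$ is rare, it is at most $(4+o(1))\tau^2\omega_js_j^2$, while $\mathcal B(\chi/\omega_j)\ge4$.
- If $j=j_0$ is rare, it is $o(\tau^2\sigma^2)$.

Comparing with (11) term by term yields
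$$E_P\hat e^2\le(1+o(1))\,\tau^2b_\ell^{-1}\,\underline R(P').$$
The rule does not depend on $\ell$, and $b_\ell\to1$ as $\ell\to\infty$. This gives (8) with $B=(1+o(1))\tau^2$.

*Step 6: penalties satisfying (W).* Let $w\in[0,\infty]$ be the Wasserstein distance between $P_2$ and $Q_2$. Let $j\ge j_0$ be the first index with $\beta_jw\le\ell s_j$, where $0\cdot\infty=0$.

The function $W$ is 1-Lipschitz, so $\|W\|_P\le\|W\|_Q+w$. Jensen's inequality applied to $\exp(W^2/4)$ gives $\|W\|_Q^2\le4\log(2J+2)$. Lemma 4 and $\beta_j\le\sigma\le s_j$ now give
$$\|\hat e\|_P\le s_j\Big(\tau+1+\ell+2\sqrt{\log(2J+2)}+\sqrt{\rho\Delta/\eta}\Big).$$
If $j>j_0$, then $w>\ell w_j$. Every shift of $\varepsilon_2$ by $\vartheta G_2h_j$ with $|\vartheta|\le\ell$ then has penalty at most $c(P)$. Lemmas 1 and 2, together with (4), give $V_c^*+c(P)\ge b_\ell q^2s_j^2$. If $j=j_0$, the same bound follows from $V_c^*\ge\sigma^2$.

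Taking $\ell=6$ gives (8) with $B=C\tau^2$ in (a). Letting $\rho\to\infty$ and then $\ell\to\infty$ gives $B=(1+o(1))\tau^2$ in (b). ∎

**Proof of Proposition 4.** Let $y$ and $e_L$ be the errors of GMM and the MLE. As in Lemma 4, the error $e$ of $\delta_t^{ST}$ satisfies
$$|e|\le|y|+t,\qquad e^2\le e_L^2+(|y|-t)_+^2.$$
Let $\bar A$ be the claimed bound, and let $\lambda_1=2\sigma^2$. Proportionality gives $\|a_L\|^2=\sigma^4$ and $\|b_L\|^2=\sigma^2-\sigma^4$. The MLE therefore has risk $\sigma^2(1+\log\rho)$ at $\lambda_1$, so $V_{\lambda_1}(e^2)\le\bar A\sigma^2$. This settles all $\lambda\ge\lambda_1$.

For $\lambda=x\lambda_1$ with $x\in(0,1)$, write $E_Pe^2-\lambda\operatorname{KL}=(1-x)E_Pe^2+x(E_Pe^2-\lambda_1\operatorname{KL})$. Then
$$V_\lambda(e^2)\le(1-x)(1+t)^2+x\bar A\sigma^2\le\bar A(1-x+x\sigma^2).$$
On the other hand, every unbiased pair has $a'a_L+b'b_L=\sigma^2$, and hence $\|a\|+\|b\|\sqrt{\rho-1}\ge1$. Also $r_\lambda(s,\beta)\ge(s+\beta z)^2-\lambda z^2/2$ for all $z$. Taking $z=\sqrt{\rho-1}$ and using Proposition 1 gives
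$$V_\lambda^*\ge1-\lambda(\rho-1)/2=1-x+x\sigma^2.$$
This proves the first claim.

For the second, the moment constraints imply $EH_m(y)^2=m!$. As $t\to\infty$,
$$\Delta_M(t)\le m!\sup_{y\ge t}\frac{(y-t)^2}{H_m(y)^2}=(1+o(1))\,m!\sup_{y\ge t}\frac{(y-t)^2}{y^{2m}}=(1+o(1))\gamma_m^mt^{2-2m}.$$
With $t^2=\gamma_m\rho^{1/m}$, both terms of the maximum are therefore at most $(1+o(1))t^2$. ∎

**Proof of Theorem 3.** The coefficients $a$ and $b$ are now matrices. Normalize $\|a_G\|_F=1$, and let $\sigma^2=1/\rho$. Let $J$ be the largest integer with $2^{-J}\ge\sigma$, and put $s_j=2^{j-J}$ for $j=0,\dots,J$.

Let $(a_j,b_j)$ minimize the operator norm $\|b\|_{op}$ over unbiased pairs with $\|a\|_F^2+\|b\|_F^2\le s_j^2$, and let $\beta_j$ be the minimum. Then $\beta_j\le\sigma$, the sequence is nonincreasing, and it vanishes only at $j=J$. Set
$$\tau^2=\Lambda_M(\rho),\qquad D^2=48+2\log\big(4(J+1)^2\big)\le C\tau^2.$$
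The rule starts from the MLE and, for $j=0,\dots,J$, projects onto the ball with center $a_j'S_1+b_j'S_2$ and radius $(\tau+D+1)s_j$.

*The risk of the rule.* Let $W=\max_{j<J}(\|b_j'\varepsilon_2\|-s_j)_+/\beta_j$, with $W=0$ if $J=0$. This function is 1-Lipschitz, and Gaussian concentration gives $Q(W>w)\le J\exp(-w^2/2)$. Define $w_j$, $\mathcal E_j$, $\omega_j$ and $\bar s$ as in Steps 2 and 3 above, with $j_0=0$.

Put $n_i=(\|a_i'\varepsilon_1\|-\tau s_i)_+$. On $\mathcal E_j$, for each $i\ge j$, we have $\|b_i'\varepsilon_2\|\le(D+1)s_i$, so $Kh$ is within $n_i$ of the $i$th ball. Projections are nonexpansive, and therefore
$$\|\hat e\|\le2(\tau+D+1)s_j+\sum_in_i\qquad\text{on }\mathcal E_j.$$
For $l\le m$, the moment constraints and Minkowski's inequality give $E_P\|a_i'\varepsilon_1\|^{2l}\le l^ls_i^{2l}$. Taking $l$ to attain (1) gives $\|n_i\|_P\le\tau\sigma s_i$. Hence $E_P\|\hat e\|^2\le C\tau^2\bar s^2$. It remains to show that $\bar s^2\le C(V_c^*+c(P))$.

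*Least favorable distributions.* For $j\ge1$, every unbiased pair satisfies $\|a\|_F^2+\|b\|_F^2+w_j^2\|b\|_{op}^2\ge s_{j-1}^2$. By the minimax theorem there is $\Gamma_j\succeq0$, with trace $w_j^2$, such that every unbiased pair satisfies
$$\|a\|_F^2+\|b\|_F^2+\operatorname{tr}(b'\Gamma_jb)\ge s_{j-1}^2.$$
Under $R_j=Q_1\otimes N(0,I+\Gamma_j)$, the generalized least squares error $e^*$ is thus a centered Gaussian vector with $E\|e^*\|^2\ge s_{j-1}^2$. It also satisfies $E\|e^*\|^4\le3(E\|e^*\|^2)^2$. Any equivariant error $e$ equals $e^*$ plus an independent term. The inequalities of Anderson and Paley–Zygmund give
$$R_j\big(\|e\|^2\ge s_{j-1}^2/2\big)\ge1/12.\tag{12}$$

*Penalties satisfying (D).* Let $f_j=dR_j/dQ$, which depends only on $\varepsilon_2$. Since $\operatorname{KL}(R_j\|Q)\le w_j^2/2$ and $x\log x\ge-1/2$, we have $E_{R_j}(\log f_j)_+\le w_j^2$. So $\log f_j>24w_j^2$ has $R_j$-probability at most $1/24$.

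Let $\nu_j$ be $N(0,I+\Gamma_j)$ conditioned on the complementary event. Then $d\nu_j/dQ_2\le2\exp(24w_j^2)$, and (12) gives $\underline R(Q_1\otimes\nu_j)\ge s_{j-1}^2/48$. The choice of $D$ gives $\sum_{j\ge1}Q_2(\mathcal E_j)\nu_j\le Q_2/2$. Define $\nu_0\ge Q_2/2$ as in Step 4. The kernel that sends each point of $\mathcal E_j$ to $\nu_j$ preserves $Q_2$. Hence
$$V_c^*+c(P)\ge\omega_0\frac{\sigma^2}2+\sum_{j\ge1}\omega_j\frac{s_{j-1}^2}{48}\ge\frac{\bar s^2}{192}.$$

*Penalties satisfying (W).* With $w$ as in Step 6, let $j$ be the first index with $\beta_jw\le5s_j$. On $\mathcal E_i$ with $i>j$ we have $s_i\le2\beta_jW/D$. Integrating the tail bound for $W$ gives $\|W\|_Q\le D$. Therefore
$$\bar s\le s_j+2\beta_j(D+w)/D\le Cs_j.$$
If $j=0$, then $V_c^*\ge\sigma^2\ge s_0^2/4$, which suffices.

If $j\ge1$, then $w>5w_j$. The distribution $R_j$ is a mixture of shifts of $\varepsilon_2$ by $\mu\sim N(0,\Gamma_j)$, and $\|\mu\|>5w_j$ has probability at most $1/25$. By (12), every equivariant error has risk at least $s_{j-1}^2/48$ under some shift with $\|\mu\|\le5w_j$. Condition (W) and Lemma 1 give $V_c^*+c(P)\ge s_j^2/192$, which completes the proof. ∎
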